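\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\tf}{f_{+}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\pr}{pr}
\newcommand{\bheader}[1]{\par\medskip\noindent\textbf{#1}}

\title{Five Cosines Approximate Every Point Process, and Four Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The UNIPoint model writes the intensity of a point process as a transfer function applied to a sum of basis functions, whose parameters are produced by a recurrent neural network. Its approximation guarantee lets the number of basis functions and the size of the network grow without bound. We ask how large the model has to be if we only require that the event sequences it generates have approximately the right distribution. The answer does not depend on the target or on the accuracy: one sigmoid hidden unit and five cosines approximate every temporal point process in law, for every admissible transfer function. For the softplus and ReLU transfer functions we prove that four cosines are not enough, however large the recurrent network is. No fixed number of the model's other basis functions is enough. The construction arranges four cosines into a comb and uses the fifth to set the mass of every tooth. The lower bound combines the geometry of numbers, o-minimality, and a curvature inequality for constrained maxima of cosine sums.
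\end{abstract}

\section{Introduction}

A neural point process describes the timing of events by encoding the past in a hidden state and decoding that state into an intensity function \citep{du2016,mei2017}. In UNIPoint \citep{soen2021}, the decoder is a sum of $J$ basis functions followed by a non-negative transfer function. Five types of basis function are offered: exponential, power law, cosine, sigmoid and ReLU. All five are universal as $J\to\infty$, so that guarantee does not distinguish between them. Does $J$ really have to grow, if what we want to reproduce is the distribution of the events? If it does not, how many basis functions are needed, and of which type?

The approximation results that we know for neural point processes all enlarge the model as the error decreases. \citet{soen2021} approximate the intensity uniformly along a given event sequence. \citet{shchur2020} approximate interarrival densities by mixtures with many components. \citet{chen2024} obtain rates for Poisson and Hawkes processes with recurrent networks of growing width.

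Models of fixed size have been studied for function approximation. \citet{boshernitzan1986} found a four-parameter family that is dense in the continuous functions on a compact interval. It integrates the product of a rational trigonometric comb and the oscillation $\cos(e^t)$; see also \citet{laczkovich2000}. Universal feedforward networks of fixed size have been built from specially designed activations \citep{maiorov1999,zhang2022} and from the pair $\sin,\arcsin$ \citep{yarotsky2021}. \citet{cheng2026} determine the minimal number of neurons when the activation may be designed freely. For the decoder of UNIPoint, however, the closest result is negative. \citet{yarotsky2023} shows that a fixed number of sinusoids cannot approximate all functions even on finite sets, and that appending a ReLU network of fixed size does not help.

That obstruction concerns pointwise values, while the law of a point process depends on integrals of the intensity. In this work we show that the obstruction disappears for approximation in law, and we find the exact size at which it does so. Our contributions are:
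\begin{itemize}
\item A proof that UNIPoint with one hidden unit and five cosines, a model with 34 real parameters, approximates every point process in law. The architecture is unchanged and the target need not have an intensity.
\item A matching lower bound: with the softplus or ReLU transfer function, four cosines fail for any number of hidden units.
\item A separation between the basis functions: no fixed number of the other four types suffices, even when the types are mixed.
\end{itemize}
The plan of sampling an oscillation with a comb goes back to \citet{boshernitzan1986}. Storing a table of values in one frequency by Kronecker's theorem is also a known device \citep{yarotsky2021,zhang2022}, as is storing a history in one real unit \citep{siegelmann1995}. The new ingredients are a comb with unevenly displaced teeth made by adding only four cosines, and the lower bound.

\subsection{Notation}

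We write $x^+=\max(x,0)$, $\sigma(x)=(1+e^{-x})^{-1}$ and $\N=\{1,2,\dots\}$. The unit mass at $t$ is $\delta_t$. The class of sums of $J$ cosines is
\[
\Sigma_J=\Big\{t\mapsto\sum_{j=1}^J\alpha_j\cos(\beta_jt+\theta_j):\ \alpha_j,\beta_j,\theta_j\in\R\Big\}.
\]
A constant term counts as one cosine. Vague convergence of measures is convergence against continuous functions of compact support. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminary: Point Processes and UNIPoint}

A \emph{point process} is a random locally finite counting measure on $[0,\infty)$. We describe it by its interarrival times $\tau_1,\tau_2,\ldots\in[0,\infty]$, where $\sum_i\tau_i=\infty$, and its event times $t_i=\tau_1+\dots+\tau_i$. Thus events may coincide and the process may stop. Convergence in law refers to the vague topology on counting measures, and is metrisable \citep{daley2008}. The counting measure is a continuous function of the sequence $(\tau_i)$ in the product topology, on the set of sequences with divergent sum.

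\begin{definition}[\citealp{soen2021}]
A \emph{transfer function} is a Lipschitz function $\tf:\R\to[0,\infty)$ that takes every positive value and is strictly increasing on the set where it is positive.
\end{definition}

Such a function is non-decreasing, with limits $0$ at $-\infty$ and $\infty$ at $\infty$. UNIPoint with $M$ hidden units and $J$ basis functions $\phi$ is the point process whose intensity for $t\in(t_{i-1},t_i]$ is
\begin{equation}\label{eq:model}
\hat\lambda(t)=\tf\Big(\sum_{j=1}^J\phi(t-t_{i-1};A_jh_i+B_j)\Big),
\qquad h_i=\sigma(Wh_{i-1}+v\tau_{i-1}+b)\in\R^M .
\end{equation}
Here $t_0=\tau_0=0$, and the parameters are $W,v,b,h_0,A_j,B_j$. Given the past, $\tau_i>\tau$ has probability $\exp(-\int_0^\tau\hat\lambda(t_{i-1}+r)\,dr)$, with $h_i$ held fixed in the integral. Hidden states are bounded, so the process does not explode. The cosine basis function is $\phi(\tau;\alpha,\beta,\theta)=\alpha\cos(\beta\tau+\theta)$. The other four are $\alpha e^{\beta\tau}$, $\alpha(1+\tau)^{-\beta}$, $\alpha\sigma(\beta\tau+\theta)$ and $(\alpha\tau+\beta)^+$.

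\begin{definition}
A class of models is \emph{universal in law} if every point process is a limit in law of members of the class.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\tf$ be a transfer function.
\begin{enumerate}
\item[(a)] UNIPoint with one hidden unit and five cosines is universal in law.
\item[(b)] Suppose that $\tf(x)\ge cx^+$ for some $c>0$ and all $x$. The class of all UNIPoint models with four cosines, with any number of hidden units, is not universal in law.
\item[(c)] For every $J$, the class of all UNIPoint models with $J$ basis functions taken from the other four types is not universal in law.
\end{enumerate}
\end{theorem}

The hypothesis in (b) holds for all three transfer functions proposed by \citet{soen2021}: softplus, ReLU and $\max(\sigma(x),x)$.

\section{Universal Approximation with Five Cosines}

We first make the intensity between two events concentrate on a grid, with masses that we can prescribe separately for finitely many hidden states. We then use one hidden unit to tell apart all histories on the grid.

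\subsection{Approximation of One Interarrival Time}

Put $\eta=3/38$ and $\gamma=\sqrt{105/19}$, and define
\begin{align*}
\Gamma(x,u)={}&\big[27\cos(x-u)-5\eta\sin(x-u)\big]-\big[9\cos2x-4\eta\sin2x\big]\\
&+\big[\cos(3x+9u)-\eta\sin(3x+9u)\big]-\big[19\cos\gamma u-(4\eta/\gamma)\sin\gamma u\big].
\end{align*}
Each bracket is a single cosine with a phase. The coefficients make $\Gamma$ vanish to high order along a parabola.

\begin{lemma}\label{lem:gamma}
Near the origin, $\Gamma(x,u)=-\frac32(x^2-u)^2+O\big((|x|+|u|^{1/2})^5\big)$. For $|x|\le\pi$ and all $u$, we have $\Gamma(x,u)\le-cx^4+C(x^2|u|+u^2)$.
\end{lemma}

\begin{proof}
Direct calculation gives
\begin{align*}
\Gamma(x,0)&=-(1-\cos x)^2(10-4\cos x+4\eta\sin x)=-\tfrac32x^4+O(|x|^5),\\
\partial_u\Gamma(x,0)&=27\sin x-9\sin3x+\eta(4+5\cos x-9\cos3x)=3x^2+O(|x|^3),\\
\partial_u^2\Gamma(0,0)&=-27-81+19\gamma^2=-3 .
\end{align*}
The factor $10-4\cos x+4\eta\sin x$ exceeds $5$. Both claims follow from Taylor's theorem in $u$.
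\end{proof}

\begin{definition}
A \emph{decoder} is a function $\lambda(\tau,h)=\tf\big(\sum_{j=1}^5\alpha_j\cos(\beta_j\tau+\theta_j+\theta_j'h)\big)$ of $\tau\ge0$ and $h\in[0,1]$. Fix $n\in\N$. Decoders $\lambda_m$ \emph{converge to the comb} $\Lambda:[0,1]\times\N\to[0,\infty)$ if, whenever $h^{(m)}\to h$,
\[
\lambda_m(\tau,h^{(m)})\,d\tau\longrightarrow\sum_{k\ge1}\Lambda(h,k)\,\delta_{k/n}
\quad\text{vaguely on }[0,\infty).
\]
\end{definition}

\begin{theorem}\label{thm:comb}
Fix a transfer function, $n\in\N$ and $\varepsilon>0$. Prescribe a non-negative number at each of finitely many pairs $(h,k)\in[0,1]\times\N$. Then some sequence of decoders converges to a comb whose values at these pairs are within $\varepsilon$ of the prescribed numbers.
\end{theorem}

\begin{proof}
\emph{Scaling the transfer function.} There are $a_m\to\infty$ with $\tf(2a_m)\le5\tf(a_m/2)$. Otherwise $\tf(4x)>5\tf(x)$ for all large $x$, which contradicts the Lipschitz bound. By Helly's selection theorem we may assume that the monotone functions $\psi_m(r)=\tf(a_mr)/\tf(a_m)$ converge pointwise on $(-\infty,2]$ to a function $\psi$. On this range $\psi_m\le5$. Also $\psi(r)=0$ for $r\le0$, and $\psi(1/2)\ge1/5$. Hence
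\[
\Phi(r)=\int_{-2}^2\psi(r-z^2)\,dz
\]
is continuous on $[-1,1]$, vanishes for $r\le0$, and has $\Phi(1)>0$.

\emph{Building the comb.} Let $A>0$, $\Omega\in\R$ and $\zeta\in(1/2,1)$ be parameters. Define $\rho=\rho_m\to0$ by $\rho^4\tf(a_m)=4\pi nA$, and set $\lambda_m=\tf(a_mq_m)$, where
\[
q_m(\tau,h)=\tfrac23\rho^{-14}\,\Gamma\big(2\pi n\tau,\ \rho^6(n\tau+h/2-\zeta)\big)+\sin\big(2\pi n\lfloor\Omega\rho^{-3}\rfloor\tau\big).
\]
This is a decoder. We claim that it converges to the comb
\begin{equation}\label{eq:comb}
\Lambda(h,k)=\frac{A}{\sqrt s}\,\Phi\big(|\sin(\Omega\sqrt s)|\big),\qquad s=k+h/2-\zeta .
\end{equation}

Let $h^{(m)}\to h$. Fix an integer $k\ge0$ and put $s_m=k+h^{(m)}/2-\zeta\to s$. On the cell $|n\tau-k|\le1/2$ write $2\pi n\tau=2\pi k+\rho^3y$. The second argument of $\Gamma$ is then $\rho^6(s_m+\rho^3y/2\pi)$. By Lemma~\ref{lem:gamma}, for a sufficiently large fixed $Y$,
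\begin{align*}
q_m&=-\rho^{-2}(y^2-s_m)^2+\sin(\Omega y)+O(\rho)&&\text{if }|y|\le Y,\\
q_m&\le1-c\rho^{-2}y^4&&\text{if }|y|\ge Y.
\end{align*}
So for large $m$ we have $q_m<0$, and hence $\lambda_m\le\tf(0)$, outside the set $|y^2-s_m|\le2\rho$. Moreover $q_m\to-\infty$ at each fixed $\tau\ne k/n$. By dominated convergence, the mass outside that set tends to zero.

If $k=0$ then $s<0$ and the set is eventually empty. If $k\ge1$ then $s>0$ and the set consists of the two windows $y=\pm\sqrt{s_m+\rho z}$, $|z|\le2$. Both shrink to $\tau=k/n$. In these windows
\[
q_m\to\pm\sin(\Omega\sqrt s)-z^2,
\qquad
\lambda_m\,|d\tau|=\frac{A\,\psi_m(q_m)}{\sqrt{s_m+\rho z}}\,|dz| .
\]
By monotonicity, $\psi_m(r_m)\to\psi(r)$ whenever $r_m\to r$ and $\psi$ is continuous at $r$. Dominated convergence shows that the two windows have limiting masses $As^{-1/2}\Phi(\pm\sin(\Omega\sqrt s))$. Their sum is \eqref{eq:comb}.

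\emph{Choosing the masses.} The prescribed pairs give distinct numbers $c_i=k+h/2\ge1$. The functions $\zeta\mapsto\sqrt{c_i-\zeta}$ are linearly independent. Indeed, a non-trivial combination has unbounded derivative as $\zeta$ increases to the smallest $c_i$ that occurs in it. By analyticity, each non-trivial rational combination has at most countably many zeros in $(1/2,1)$. We may therefore fix $\zeta$ so that the numbers $\sqrt{c_i-\zeta}$ are linearly independent over the rationals. By Kronecker's theorem, the vectors $(\Omega\sqrt{c_i-\zeta})_i$ with $\Omega\in\R$ are then dense modulo $2\pi$. Since $\Phi$ takes every value in $[0,\Phi(1)]$, we obtain the prescribed numbers to within $\varepsilon$ by taking $A$ large and then choosing $\Omega$.
\end{proof}

Taking a single value of $h$ and letting $n\to\infty$ gives a universal formula for compensators.

\begin{corollary}\label{cor:dense}
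The measures $\tf(g(\tau))\,d\tau$ with $g\in\Sigma_5$ are vaguely dense in the locally finite measures on $[0,\infty)$. In particular, the functions $t\mapsto\int_0^t\tf(g(\tau))\,d\tau$ approximate every continuous non-decreasing function that vanishes at $0$, uniformly on compact sets.
\end{corollary}

\subsection{Approximation of Whole Sequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Replace each interarrival time $\tau_i$ of the target by $(\lfloor n\tau_i\rfloor+1)/n$, leaving $\infty$ unchanged. The resulting processes converge almost surely to the target as $n\to\infty$. So we may fix $n$ and assume that the finite interarrival times of the target lie in $\N/n$. We use the recurrence
\[
h_i=\sigma(h_{i-1}+n\tau_{i-1}),\qquad h_0=1/2,
\]
with $\sigma(\infty)=1$. Then $h_{i+1}$ is a continuous function of $(\tau_1,\dots,\tau_i)\in[0,\infty]^i$.

A comb $\Lambda$ defines a \emph{comb process}. Its interarrival times lie in $\N/n\cup\{\infty\}$, and given the past, $\tau_i>k/n$ has probability $\exp(-\sum_{l\le k}\Lambda(h_i,l))$. Suppose that decoders $\lambda_m$ converge to $\Lambda$. If $h^{(m)}\to h$, the interarrival law given by $\lambda_m(\cdot,h^{(m)})$ converges weakly on $[0,\infty]$ to the one given by $\Lambda(h,\cdot)$, because the survival functions converge off the grid. By induction on $i$ and the extended continuous mapping theorem, the joint law of $(\tau_1,\dots,\tau_i)$ converges for every $i$. Hence the UNIPoint processes with decoders $\lambda_m$ converge in law to the comb process.

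It remains to approximate the target by such comb processes. For a possibly empty history $\mathbf k=(k_1,\dots,k_i)\in\N^i$, let $h(\mathbf k)$ be the value of $h_{i+1}$ after the interarrival times $k_1/n,\dots,k_i/n$. If $i\ge1$, the number $\sigma^{-1}(h(\mathbf k))$ has integer part $k_i$ and fractional part $h(k_1,\dots,k_{i-1})$. If $i=0$, its integer part is $0$. So $\mathbf k\mapsto h(\mathbf k)$ is injective.

Fix $L\in\N$. Let $p(\mathbf k,k)$ be the probability that the next interarrival time is $k/n$, given the history $\mathbf k$ and given that it is at least $k/n$. We set it to $0$ if the condition has probability zero. The probability of each configuration on $[0,L/n]$ is a polynomial in the finitely many $p(\mathbf k,k)$ with $k_1+\dots+k_i+k\le L$. For a comb process,
\[
p(\mathbf k,k)=1-\exp\big(-\Lambda(h(\mathbf k),k)\big).
\]
By injectivity and Theorem~\ref{thm:comb}, these numbers can all be made arbitrarily close to those of the target. Thus a comb process approximates the target on $[0,L/n]$ in total variation. Letting $L\to\infty$ completes the proof.
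\end{proof}

\section{The Limits of Four Cosines}

The lower bound rests on the following theorem. No bound on amplitudes or frequencies is assumed.

\begin{theorem}\label{thm:four}
Let $g_n\in\Sigma_4$, and suppose that $g_n^+(t)\,dt$ converges weakly on $[0,1]$ to a finite measure $\mu$. If $\mu$ has no atoms and its support is nowhere dense, then $\mu=0$.
\end{theorem}

We will index the oscillations of $g_n$ by points of $\Z^3$. A set of indices that is spread out in the lattice forces mass into the holes of the support. This confines a positive part of the mass first to a plane and then to a line, where we reach a contradiction. The descent through flat directions is borrowed from integer programming \citep{lenstra1983}.

\subsection{Tools}

We use three published results.

\bheader{Tur\'an--Nazarov inequality} \citep{nazarov1993}. For $g\in\Sigma_4$ and a set $X\subset[0,1]$ of positive measure, $\sup_{[0,1]}|g|\le(C/|X|)^7\sup_X|g|$, where $C$ is absolute. By Markov's inequality it follows that $\sup_{[0,1]}|g|\le C_O\int_O|g|$ for each interval $O\subset[0,1]$.

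\bheader{Flatness theorem} \citep{khinchin1948,kannan1988}. Let $\cA$ be $\R^3$ or an affine plane spanned by integer points. Call $K\subset\cA$ \emph{$C$-flat} if some non-constant affine function on $\cA$, integer valued on $\cA\cap\Z^3$, varies by at most $C$ on $K$. There is an absolute constant $C$ such that every compact convex $K\subset\cA$ without integer points is $C$-flat.

\bheader{O-minimality of $\R_{\rm an}$} \citep{dries1986,dries1996}. A set or function is \emph{definable} if it is given by a first-order formula over the ordered real field with analytic functions restricted to compact cubes. Suprema and derivatives of definable functions are definable. A \emph{definable family} is given by one formula with finitely many real parameters, which may be unbounded. The following facts hold, with bounds that depend only on the family.
\begin{itemize}
\item A subset of $\R$ is a union of boundedly many points and intervals. A function of one variable is $C^1$ and monotone on each interval left after removing boundedly many points. The boundary of a plane set is a union of boundedly many points and monotone arcs.
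\item A point can be chosen from each non-empty member of a family as a definable function of the parameters.
\item A definable function of one variable grows at most polynomially at infinity.
\end{itemize}

Our first lemma is a weak form of the preparation theorem for subanalytic functions \citep{lion1997}. We give a direct proof.

\begin{lemma}\label{lem:regular}
Let $\nu\ne0$ be a finite measure on $[0,1]$ without atoms. Consider finitely many sequences $(f_n)$ of functions on $[0,1]$, each taken from a definable family. After passing to a subsequence, there are a constant $C$ and a compact interval $I\subset(0,1)$, centred at a point $t_0$ of the support of $\nu$, on which every $f_n$ is $C^3$ and
\[
|f_n'|+|f_n''|+|f_n'''|\le C|f_n| .
\]
Moreover, on $I$ each $f_n$ either vanishes identically, or has constant sign and varies by a factor of at most $2$.
\end{lemma}

We then say that the functions are \emph{regular} on $I$.

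\begin{proof}
For a definable family $(f_p)$, let $X_{p,L}$ be the set of points near which $f_p$ is not $C^1$, or at which $|f_p'|>L|f_p|$. The number of its components is bounded independently of $p$ and $L$. We claim that for each $\varepsilon>0$ there is an $L$ for which all components of all $X_{p,L}$ have length at most $\varepsilon$.

Suppose not. From a long component remove the boundedly many points where $f_p$ vanishes or is not $C^1$. For every $L$ we obtain a parameter $p$ and an interval $[a,b]$, of length $\varepsilon'>0$ independent of $L$, on which $|(\log|f_p|)'|>L$. Choose $(p,a,b)$ as a definable function of $L$. The larger of $|f_p(a)/f_p(b)|$ and its reciprocal is then a definable function of $L$ that is at least $e^{\varepsilon'L}$. This contradicts polynomial growth.

Apply the claim to our families and to their first two derivatives, set to zero where undefined. For each $n$ this gives at most $N$ exceptional intervals of length at most $\varepsilon$, where $N$ does not depend on $\varepsilon$. Take $\varepsilon$ so small that $N$ such intervals cannot carry all of $\nu$. Pass to a subsequence along which their endpoints converge. Choose $t_0\in(0,1)$ in the support of $\nu$ and outside the closed limiting intervals. The derivative bounds hold near $t_0$ for large $n$. The last assertion follows from Gr\"onwall's inequality once $I$ is short enough.
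\end{proof}

The second lemma compares two weighted counts of integer points. A \emph{$c$-copy} of a set $K$ is a translate of $cK$.

\begin{lemma}\label{lem:count}
Let $\cA$ be as in the flatness theorem, let $0<c\le1$, and let $u,w:\cA\to[0,\infty)$, where $u$ has bounded support. Suppose that for each $y>0$ with $\{u>y\}\neq\emptyset$ there is a compact convex set $K_y\subset\cA$ that contains $\{u>y\}$ and has a $c$-copy inside $\{w\ge cy\}$. Then, with $C$ depending only on $c$,
\[
\sum_{k\in(\cA\cap\Z^3)\setminus K}u(k)\le C\sum_{k\in\cA\cap\Z^3}w(k),
\]
where $K$ is either empty or one of the sets $K_y$ that is $C$-flat.
\end{lemma}

\begin{proof}
Write $\#$ for the number of integer points. Let $K^0$ be $K_y$ translated to have its centroid at the origin. In dimension at most three, $-K^0\subset3K^0$, so $K^0-K^0\subset4K^0$. Let $p+cK^0$ be the given copy.

If $p+\frac c2K^0$ has no integer point, then $K_y$ is $C$-flat. Otherwise it contains an integer point $q$, and $q+\frac c8(K^0-K^0)\subset p+cK^0$. The set $K_y$ is covered by $C$ translates of $\frac c8K^0$. Taking differences shows that each of them has at most $\#\frac c8(K^0-K^0)$ integer points. Thus, unless $K_y$ is $C$-flat,
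\[
\#\{u>y\}\le C\,\#\{w\ge cy\}.
\]
Among the $y$ for which $K_y$ is $C$-flat, choose one that maximises $\#\{u>y\}$, and let $K=K_y$. If there is none, let $K=\emptyset$. The sets $\{u>y\}$ are nested, so $\#(\{u>y\}\setminus K)\le C\,\#\{w\ge cy\}$ for every $y>0$. Now integrate over $y$.
\end{proof}

\subsection{The Obstruction for One Interarrival Time}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Suppose that $\mu\ne0$. We suppress the index $n$ and pass to subsequences freely. Constants and time intervals do not depend on $n$. By a uniformly negligible perturbation we may assume that all amplitudes and frequencies are positive. We take all phases in $[0,2\pi]$.

A \emph{hole} is a compact interval in $(0,1)$, of positive length, that is disjoint from the support of $\mu$. Every subinterval of $[0,1]$ contains a hole, and $\int_Og^+\to0$ for every hole $O$.

\bheader{Step 1: one slow cosine is negative.}
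We may assume that each frequency is either bounded (\emph{slow}) or tends to infinity (\emph{fast}). Slow terms come from a definable family. If all four terms are slow, Lemma~\ref{lem:regular} makes $g$ regular on an interval $I$ with $\mu(I)>0$. Then $\int_Ig^+\le C\int_Og^+\to0$ for a hole $O\subset I$, which is a contradiction. So some term is fast.

Use Lemma~\ref{lem:regular} to choose $I$ with $\mu(I)>0$ on which each slow term has constant sign. Suppose that none of them is negative. Take holes $O'$ and $O\subset I$ with $O'$ in the interior of $O$. For large $n$ and $t\in O'$,
\[
\sum_X g\Big(t+\sum_{j\in X}\pi/\beta_j\Big)\ge0,
\]
where $X$ runs over all sets of fast indices. This holds because each fast term cancels in the sum. Consequently $(-g(t))^+$ is at most the sum of $g^+$ at the other shifted points, and so $\int_{O'}|g|\to0$. By the Tur\'an--Nazarov inequality $g\to0$ uniformly, which contradicts $\mu\ne0$.

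Thus a slow term is negative on $I$. Restrict to $I$ and rescale it to $[0,1]$. We now have
\[
g(t)=\sum_{j=1}^3\alpha_j\cos(\beta_jt+\theta_j)-S(t),\qquad S(t)=\alpha_0\cos(\beta_0t+\theta_0)\ge0,
\]
where $\beta_0$ is bounded and $\beta_1\to\infty$.

\bheader{Step 2: lifting to a lattice.}
Let $Q=[-\pi,\pi]^3$, $\beta=(\beta_1,\beta_2,\beta_3)$ and $\theta=(\theta_1,\theta_2,\theta_3)$. For $x,k\in\R^3$ put
\[
F(x)=\sum_{j=1}^3\alpha_j\cos x_j,\qquad G(t,x)=F(x)-S(t),\qquad z_k(t)=(t,\beta t+\theta-2\pi k).
\]
The lines $z_k$ are the fibres of the affine map $\pr(t,x)=(\beta t+\theta-x)/2\pi$. For a bounded set $X\subset[0,1]\times\R^3$ define
\[
w_X(k)=\int(G^+\mathbf 1_X)(z_k(t))\,dt .
\]
For integer $k$ we have $G(z_k(t))=g(t)$. For almost every $t$, exactly one integer $k$ has $z_k(t)\in[0,1]\times Q$. Hence, for an interval $I$, a hole $O$ and any fixed $C$,
\begin{equation}\label{eq:mass}
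\sum_{k\in\Z^3}w_{I\times Q}(k)=\int_Ig^+,\qquad\sum_{k\in\Z^3}w_{O\times CQ}(k)\to0 .
\end{equation}

All the functions used below come from definable families. Sines and cosines are evaluated only at bounded arguments, and the large frequencies appear only as real parameters in algebraic expressions. This includes $w_X$, which is a sum of boundedly many increments of an explicit antiderivative between definable endpoints.

Let $\cA\subset\R^3$ and $E\subset Q$, both depending on $n$. We say that $(\cA,E)$ \emph{carries mass} if the total mass of
\[
\sum_{k\in\cA\cap\Z^3}(G^+\mathbf 1_{[0,1]\times E})(z_k(t))\,dt
\]
does not tend to zero. Along a subsequence these measures then converge to some $\nu\ne0$ with $\nu\le\mu$. We always apply Lemma~\ref{lem:regular} to this $\nu$, so the mass over the resulting interval $I$ stays bounded below.

We will twice use the following consequence of Lemma~\ref{lem:count}.

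\smallskip\noindent\emph{Tube criterion.} Let $\cA$ be as in the flatness theorem, let $V=\pr^{-1}\cA$, and suppose that the mass of $(\cA,E)$ over $I$ stays bounded below. Suppose that $\{G>0\}\cap V\cap(I\times E)$ lies in a compact convex set $K\subset V$, and that $G\le H_*$ on $V\cap(I\times E)$. Suppose also that $G\ge H_*/4$ on a $c$-copy $K'\subset V\cap(O\times Q)$ of $K$, where $O$ is a hole. Then $\pr K$ is $C$-flat for large $n$.

\smallskip
To see this, let $l$ be the greatest length, measured in $t$, of the intersection of $K$ with a line $z_k$. On $\cA$, the function $u=w_{I\times E}$ is at most $H_*l$ and vanishes outside $\pr K$. Some line $z_{k^*}$ meets $K'$ in length $cl$. By convexity, every $z_k$ with $k\in\frac12(k^*+\pr K')$ meets $K'$ in length at least $cl/2$. So $w=w_{O\times Q}$ is at least $cH_*l/8$ on a $(c/2)$-copy of $\pr K$. Apply Lemma~\ref{lem:count} with $K_y=\pr K$. By \eqref{eq:mass}, the exceptional set in that lemma cannot be empty for large $n$. This proves the criterion.

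\bheader{Step 3: a plane carries mass.}
The pair $(\R^3,Q)$ carries mass. Choose $I$ on which $\alpha_1+\alpha_2+\alpha_3-S$ is regular. This function bounds $G$ from above, so it is positive on $I$. Let $H_*$ be its maximum on $I$, and consider the box
\[
P=\{x\in Q:\ \alpha_j(1-\cos x_j)\le H_*\text{ for all }j\}.
\]
Then $\{G>0\}\cap(I\times Q)\subset I\times P$. The elementary inequality
\begin{equation}\label{eq:cos}
1-\cos(x/6)\le(1-\cos x)/12\qquad(|x|\le\pi)
\end{equation}
gives $G\ge H_*/2-H_*/4$ on $I\times\frac16P$. Since $I$ contains a hole, the tube criterion shows that $\pr(I\times P)$ is $C$-flat. So $\ell\cdot k$ varies by at most $C$ on this set, for some $\ell\in\Z^3\setminus\{0\}$ depending on $n$.

This has two consequences. First, varying $t$ alone shows that $\omega=\ell\cdot\beta$ is bounded. Second, the integer points of $\pr(I\times P)$ lie on boundedly many planes $\ell\cdot k=\mathrm{const}$. So $(\cA,Q)$ carries mass for one such plane $\cA$. From now on
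\[
V=\pr^{-1}\cA=\{(t,x):\ \ell\cdot x=\omega t+\mathrm{const}\}.
\]

Let $B=B_1\times B_2\times B_3$, where $B_j=[-\pi/2,\pi/2]$ if $\ell_j\ne0$ and $B_j=[-\pi,\pi]$ if $\ell_j=0$. The cube $Q$ is covered by $B$ and the sets $E_j=\{x\in Q:\cos x_j\le0\}$ with $\ell_j\ne0$. So one of these sets carries mass together with $\cA$. Steps 4 and 5 show that in either case a line carries mass.

\bheader{Step 4: the case where $(\cA,E_j)$ carries mass.}
Let $d\in\R\times\R^3$ have $t$-component $1$, $x_j$-component $\omega/\ell_j$, and all other components $0$. It is parallel to $V$. It is bounded, because $\omega$ is bounded and $|\ell_j|\ge1$. For $z=(t,x)\in[0,1]\times E_j$ and any real $a$,
\begin{equation}\label{eq:midpoint}
G(z+ad)+G(z-ad)-2G(z)
=-2\alpha_j\cos x_j\Big(1-\cos\frac{a\omega}{\ell_j}\Big)+2S(t)(1-\cos\beta_0a)\ge0 .
\end{equation}

Choose $t_0\in(0,1)$ in the support of the limit measure $\nu$. The support of $\mu$ is nowhere dense. So there are an interval $I$ centred at $t_0$ and numbers $0<a_1<a_2<1$ such that both $O_\pm=I\pm[a_1,a_2]$ are holes. On $\cA$ put $u=w_{I\times E_j}$ and $w=w_{(O_+\cup O_-)\times CQ}$, with $C$ large. Let $\bar d$ be the image of $d$ under the linear part of $\pr$, so that $z_k(t)+ad=z_{k+a\bar d}(t+a)$. Integrating \eqref{eq:midpoint} along $z_k$, over the set where $G>0$, gives
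\begin{equation}\label{eq:wmid}
w(k+a\bar d)+w(k-a\bar d)\ge2u(k)\qquad(a_1\le a\le a_2).
\end{equation}

We have $2\pi\bar d_1=\beta_1+O(1)\to\infty$. So we can parametrise $\cA$ by $k=k^0+p\bar d+qv$, where $k^0$ and $v$ have first coordinate zero. If $u(k)>0$, then $2\pi k_1=\beta_1t+O(1)$ for some $t\in[0,1]$, and hence $|p|\le2$. Partition the $q$-axis into boundedly many points and intervals on which $\sup_pu$ is monotone, and restrict $u$ to one part. For $y>0$, the values of $q$ in this part with $\sup_pu>y$ form a bounded interval $U_y$. The parallelogram $K_y=[-3,3]\times\overline{U_y}$ contains $\{u>y\}$. By \eqref{eq:wmid}, for each $q\in U_y$ the set of $p\in[-3,3]$ with $w>y$ has measure at least $a_2-a_1$.

Pull $\{w>y\}$ back to the unit square by the natural affine map onto $K_y$, which is degenerate if $U_y$ is a point. The result has area at least $(a_2-a_1)/6$ and belongs to a definable family. Its boundary therefore meets at most $Cm$ cells of an $m\times m$ grid. For a sufficiently large fixed $m$, the set must contain a whole cell. Thus $\{w>y\}$ contains a $(1/m)$-copy of $K_y$.

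Apply Lemma~\ref{lem:count} to each part and use \eqref{eq:mass}. Apart from an amount tending to zero, the sum of $u$ over integer points comes from boundedly many $C$-flat subsets of $\cA$. Their integer points lie on boundedly many lines. Hence $(\mathcal L,Q)$ carries mass for some line $\mathcal L$.

\bheader{Step 5: the case where $(\cA,B)$ carries mass.}
Let $\xi(t)$ maximise $F$ on the slice $\{x\in B:(t,x)\in V\}$. Coordinates with $\ell_j=0$ are unconstrained and have $\xi_j=0$. In the other coordinates $F$ is strictly concave on $B$, so $\xi(t)$ is unique. Put $R(t)=F(\xi(t))$ and $H=R-S$. We will show that the curve $\xi$ is nearly straight, relative to the width of the set $\{G>0\}$ around it.

The constraints are polyhedral, so there is a Lagrange multiplier $s(t)$ such that each $\xi_j$ maximises $\alpha_j\cos x+s\ell_jx$ on $B_j$. Take the multiplier of least absolute value, and set
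\[
D_j(x)=\alpha_j(\cos\xi_j-\cos x)+s\ell_j(\xi_j-x)\ge0\qquad(x\in B_j).
\]
On the slice, $G=H-\sum_jD_j(x_j)$. If $\ell_j\ne0$ then $D_j$ is convex, and otherwise $D_j(x)=\alpha_j(1-\cos x)$. When $H>0$, write $\{x\in B_j:D_j(x)\le H\}=[\xi_j-r_j^-,\xi_j+r_j^+]$, and let
\[
P(t)=\{v\in\R^3:\ \ell\cdot v=0,\ -r_j^-(t)\le v_j\le r_j^+(t)\text{ for all }j\}.
\]
By convexity and \eqref{eq:cos}, on the slice we have
\begin{equation}\label{eq:slice}
\{G>0\}\subset\xi(t)+P(t),\qquad G\ge H/2\ \text{ on }\ \xi(t)+\tfrac16P(t).
\end{equation}

Put $b_j=\alpha_j\cos\xi_j$ and $e_j=\pi/2-|\xi_j|$. Redefine $H,s,\xi_j,b_j,e_j,r_j^\pm$ to be zero at times when the slice is empty or $H\le0$. Choose $I$, with centre $t_0$, on which all these functions are regular. There is mass over $I$, so $H>0$ throughout $I$. The key estimate is
\begin{equation}\label{eq:curvature}
\sum_jb_j(\xi_j'')^2\le CH\quad\text{on }I .
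\end{equation}

To prove it, note that a coordinate with $e_j\equiv0$ is constant and has $b_j=0$. We omit these coordinates from the sums below. The others have $b_j>0$ and $\alpha_j\sin\xi_j=s\ell_j$. If there are no others, or if $s\equiv0$, then $\xi$ is constant and \eqref{eq:curvature} is trivial. Otherwise $R=\sum b_j>0$, and we put
\[
\kappa=s'/s,\qquad T_j=\tan\xi_j,\qquad m_1=\sum b_jT_j^2,\qquad m_2=\sum b_jT_j^4 .
\]
Differentiating $\alpha_j\sin\xi_j=s\ell_j$ gives
\[
\xi_j'=\kappa T_j,\qquad b_j'=-\kappa T_j^2b_j,\qquad\xi_j''=T_j(\kappa'+\kappa^2+\kappa^2T_j^2).
\]
Regularity of $b_j$ therefore gives $|\kappa|T_j^2\le C$ and $|R'|\le CR$. Since $\ell\cdot\xi''=0$ and $s\ell_j=b_jT_j$, we have
\begin{equation}\label{eq:orth}
0=\sum b_jT_j\xi_j''=(\kappa'+\kappa^2)m_1+\kappa^2m_2 .
\end{equation}
Next, $R'=-\kappa m_1$, and also $R'=-s\,\ell\cdot\xi'=-s\omega$. The second expression shows that $R''=\kappa R'$ and $R'''=(\kappa'+\kappa^2)R'$. By \eqref{eq:orth}, $R'''=\kappa^3m_2$. Hence
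\begin{equation}\label{eq:variance}
R'''-\frac{R'R''}{R}=\kappa^3\Big(m_2-\frac{m_1^2}{R}\Big)=\kappa^3\sum b_j\Big(T_j^2-\frac{m_1}{R}\Big)^2 .
\end{equation}
On the other hand $S''=-\beta_0^2S$, so $R''+\beta_0^2R=H''+\beta_0^2H$. The left side of \eqref{eq:variance} thus equals
\[
(H'''+\beta_0^2H')-\frac{R'}{R}(H''+\beta_0^2H),
\]
which is at most $CH$ in absolute value by regularity.

Finally, consider the inner product with weights $b_j$. By \eqref{eq:orth}, $\xi''$ is orthogonal to $(T_j)$. It differs from the vector $\big(\kappa^2T_j(T_j^2-m_1/R)\big)_j$ by a multiple of $(T_j)$, so its norm is no larger than the norm of that vector. Therefore
\[
\sum b_j(\xi_j'')^2\le\sum b_j\kappa^4T_j^2\Big(T_j^2-\frac{m_1}{R}\Big)^2
\le\max_j\big(|\kappa|T_j^2\big)\,\Big|R'''-\frac{R'R''}{R}\Big|\le CH .
\]
This proves \eqref{eq:curvature}.

Suppose that $e_j>0$ and $|x-\xi_j|\le e_j$. Then $x\in B_j$ and $\cos x\le\cos\xi_j+e_j\le3\cos\xi_j$. By Taylor's theorem, $D_j(x)\le\frac32b_j(x-\xi_j)^2$. Hence $r_j^\pm\ge\min\big(e_j,\sqrt{H/(2b_j)}\big)$. Regularity gives $|\xi_j''|=|e_j''|\le Ce_j$, and \eqref{eq:curvature} gives $|\xi_j''|\le C\sqrt{H/b_j}$. So
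\[
|\xi_j''|\le C\min(r_j^-,r_j^+),
\]
and this holds trivially when $e_j\equiv0$.

Let $\bar\xi$ be the tangent line to $\xi$ at $t_0$, and let $P=P(t_0)$. By regularity, $\frac12P\subset P(t)\subset2P$. Since $\ell\cdot\xi$ is affine, $\ell\cdot(\xi-\bar\xi)=0$. By the last display we can shrink $I$ about $t_0$, independently of $n$, so that $\pm(\xi-\bar\xi)\in\frac1{24}P$ on $I$. Then \eqref{eq:slice} gives, on each slice over $I$,
\[
\{G>0\}\subset\bar\xi(t)+3P,\qquad G\ge H(t)/2\ \text{ on }\ \bar\xi(t)+\tfrac1{24}P\subset B .
\]
The tube criterion now applies with $H_*=\max_IH$, a hole in $I$, and the convex set $K=\{(t,\bar\xi(t)+v):t\in I,\ v\in3P\}$. So $\pr K$ is $C$-flat in $\cA$. Again $(\mathcal L,Q)$ carries mass for some line $\mathcal L$.

\bheader{Step 6: no line carries mass.}
The line $z_k$ meets $[0,1]\times Q$ only at times within $\pi/\beta_1\to0$ of $t(k)=(2\pi k_1-\theta_1)/\beta_1$. The times $t(k)$ of the integer points of $\mathcal L$ form a single point or a two-sided arithmetic progression. The limit measure $\nu\neq0$ has no atoms, so they form a progression whose step tends to zero.

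Let $k(t)$ be the real point of $\mathcal L$ with $t(k)=t$. Choose $I$ on which $t\mapsto w_{[0,1]\times Q}(k(t))$ is regular. All terms of the progression in $I$ then have the same mass up to a factor of $2$. A fixed proportion of them lie in the middle half of a hole $O\subset I$, and the total mass of those tends to zero. So the total mass of the terms in $I$ tends to zero. This is impossible, because the centre of $I$ is in the support of $\nu$.
\end{proof}

\subsection{The Obstruction for Whole Sequences}

Before the first event, the intensity \eqref{eq:model} is a deterministic function $\tf(g(t))$. Suppose that a sequence of models converges in law to a Poisson process with mean measure $\mu_*$. The probabilities of seeing no event in $[0,t]$ then converge whenever $\mu_*\{t\}=0$. For all such $t$,
\begin{equation}\label{eq:first}
\int_0^t\tf(g_n(r))\,dr\to\mu_*[0,t].
\end{equation}

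\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\mu_*$ be the Cantor measure on $[0,1]$, and suppose that \eqref{eq:first} holds with $g_n\in\Sigma_4$. We have $cx^+\le\tf(x)\le\tf(0)+Cx^+$. So a subsequence of $g_n^+\,dt$ converges weakly on $[0,1]$ to a measure $\mu$ with
\[
c\mu\le\mu_*\le\tf(0)\,dt+C\mu .
\]
By the first inequality and Theorem~\ref{thm:four}, $\mu=0$. The second inequality then makes the Cantor measure absolutely continuous, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Sums of $J$ basis functions of the other four types form finitely many families definable in the real exponential field, which is o-minimal \citep{wilkie1996}. So there is an $N=N(J)$ such that each sum $g$, and hence $\tf\circ g$, is monotone on each interval of a partition of $[0,\infty)$ into $N$ intervals. Take $\mu_*=\delta_1+\dots+\delta_{N+1}$. If \eqref{eq:first} held, then for large $n$ the function $\tf\circ g_n$ would exceed $1$ somewhere near each atom, and would be below $1/2$ somewhere between each two consecutive atoms. This requires more than $N$ monotone pieces.
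\end{proof}

\bheader{Extensions and discussion.}
The failure of four cosines is not confined to singular targets. The Poisson process used in part (b) is a limit in law of Poisson processes with smooth, strictly positive intensities. The set of approximable laws is closed, so some of these smooth processes cannot be approximated either. Parts (b) and (c) use only the first event, so they hold for any history encoder with a deterministic initial state. The single hidden unit in part (a) cannot be removed, since without it the interarrival times are identically distributed.

Convergence in law cannot be replaced by convergence in total variation, for any fixed number $J$ of cosines. This follows from the determinant argument of \citet{yarotsky2023}. Take the Poisson process with intensity $\tf(a+1/(1+t))$, where $\tf(a)>0$. Convergence in total variation on $[0,1]$ makes the densities of the first event converge in $L^1[0,1]$ and their survival functions converge uniformly. Along a subsequence this gives $g_n(t)-a\to1/(1+t)$ almost everywhere. Every matrix $(g_n(x_k+y_l)-a)_{k,l}$ has rank at most $2J+1$. For almost every choice of points $x_k,y_l\in[0,1/2]$ with $1\le k,l\le2J+2$, these matrices converge to a non-singular Cauchy matrix, which is impossible.

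\section{Conclusion}

With its usual transfer functions, UNIPoint with cosine basis functions is universal in law exactly when it has at least one hidden unit and at least five cosines. None of its other basis functions gives universality at any fixed size. These are statements about representation. Our construction uses very large and finely tuned parameters, we give no bound on their size, and we make no claim that training finds them. Two questions remain open: how fast the parameters must grow as the error decreases, and whether a specially designed transfer function, outside the hypothesis of Theorem~\ref{thm:main}(b), can make fewer than five cosines suffice.

\end{document}
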